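\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\gn}{\mathfrak{h}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ev}[1]{\left\langle #1\right\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{\bf Spanning Forests on Random Lattices\\ of Arbitrary Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We count spanning forests, with a weight $t$ per component, on orientable lattices of any fixed degree $k\ge3$, with $V$ vertices and genus $\gn$. At fixed $\gn$ and fixed $t\ge-1$ we determine the large-$V$ asymptotics. The subexponential factor is $V^{(5\gn-7)/2}$ for $t>0$, $V^{3\gn-4}$ for $t=0$, and $V^{3\gn-4}(\ln V)^{\gn-2}$ for $-1\le t<0$.
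\newline
For $-1\le t\le0$, and also for $|t|\ln V$ below an explicit threshold, we sum over all genera in the double scaling limit. The sum is an exponential, so that for real $t$ the genus is asymptotically Poissonian. At the positive threshold we find a crossover function in each genus.
\newline
As a consequence, the planar resummation of Caracciolo and Sportiello is replaced by a rigorous formula, valid in every fixed genus and for a number of components up to an explicit multiple of $V/\ln V$.
\end{abstract}

\section{Introduction}

Spanning forests appear in the $q\to0$ limit of the Potts model, and as the graphical expansion of a fermionic theory with $\mathfrak{osp}(1|2)$ symmetry \cite{CJSSS}. The fugacity $t$ of the components is the coupling constant of this theory. At $t=0$ the fermions are free, and one is left with spanning trees, of central charge $c=-2$.

The model was put on random lattices of degree $k$ by Caracciolo and Sportiello \cite{CS}. They wrote the partition function, for all genera, as a one-matrix integral, and studied its planar part order by order in $t$. Their main result is the resummation of the most singular terms, the \emph{pansy diagrams}, which gives the slope of the critical line at $t=0$. In that calculation the volume goes to infinity before the number of components does.

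The planar problem was then solved by Bousquet-M\'elou and Courtiel \cite{BMC}. For $k=3,4$ they found pure gravity at $t>0$, and a new behaviour, with inverse powers of a logarithm, at $-1\le t<0$. For $k=3$ and $t<0$ their result concerns the singularity of the generating function, and not its individual coefficients. Even degrees are treated in Courtiel's thesis \cite{Co}. Bondesan, Caracciolo and Sportiello \cite{BCS} interpreted the negative range as a Berker--Kadanoff phase, and argued non-rigorously that it ends at some $t_*<-1$.

Beyond the sphere, the case $t=0$ reduces to the enumeration of one-vertex maps \cite{HZ}, and the genus expansion at $c=-2$ was studied in \cite{KM,KW}. For the related $O(n)$ loop gas, a recursion over topologies is given in \cite{BE}. We know of no asymptotic result for forests at $t\ne0$ in positive genus.

Here we obtain the asymptotics for every genus, every degree and every $t\ge-1$. For $t\le0$, and for small enough $|t|\ln V$, we also sum the genus expansion in the double scaling limit. We use the moments of Ambj\o rn, Chekhov, Kristjansen and Makeenko \cite{ACKM}, the topological recursion \cite{EO,Ey}, and a positivity property found in \cite{BMC}. Two further ingredients are needed. One is an argument that follows the endpoints of the spectrum over the whole disc of convergence, for both parities of $k$. The other is a bound on the free energies that is uniform both in the genus and in the distance from the singularity.

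The precise statements require some notation, and are given in the next section.

\section{The model}
\label{sec.model}

A \emph{lattice} is a connected orientable fatgraph, possibly with loops and multiple edges, whose vertices all have degree $k=h+2$. The integer $h\ge1$ is fixed. A lattice with $V$ vertices and genus $\gn$ has $2-2\gn+n/2$ faces, where $n=hV$. The limit $V\to\infty$ is always taken with $n$ even. Let
\begin{equation}
Z_{\gn,V}(t)=\sum_G\frac1{|\mathrm{Aut}(G)|}\sum_{F\prec G}t^{K(F)-1},
\end{equation}
where $G$ runs over these lattices, $F$ runs over the spanning forests of $G$, and $K(F)$ is the number of components. The matrix integral of \cite{CS} generates $\sum N^{-2\gn}g^V\,tZ_{\gn,V}(t)$. The inner sum is the Tutte polynomial of $G$ at $(1+t,1)$, so it is non-negative for $t\ge-1$.

Plane trees of degree $k$, rooted at a leaf, are counted by
\[
T(\lambda)=\sum_{j\ge1}A_j\lambda^{hj+1},\qquad A_j=\frac1{hj+1}\binom{(h+1)j}{j},\qquad T=(\lambda+T)^{h+1}.
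\]
Thus $\lambda+T(\lambda)$ is the inverse of the polynomial $X-X^{h+1}$. With $\lambda_c=h(h+1)^{-1-1/h}$, it is analytic in the star-shaped domain $\cD=\{\lambda:\lambda^h\notin[\lambda_c^h,\infty)\}$. We put $U(\lambda)=\lambda-tT(\lambda)$ and, for $a,b\in\cD$,
\begin{equation}
\label{eq.bracket}
\ev{\varphi}=\oint\frac{\dd\lambda}{2\pi i}\frac{\varphi(\lambda)}{\sqrt{(\lambda-a)(\lambda-b)}} .
\end{equation}
The contour is a Jordan curve in $\cD$ around $a$ and $b$, and the root behaves as $\lambda$ at infinity. If $[b,a]$ is a real interval on which $\varphi$ is analytic, this is the average of $\varphi$ for the arcsine law on $[b,a]$. In this form it also makes sense at $a=\lambda_c$.

Let $t\in[-1,0]$ and $a=\lambda_c$. For even $h$ put $b_c=-\lambda_c$. For odd $h$ let $b_c$ be the unique $b<\lambda_c$ such that $\ev U=0$. With these endpoints, define $d_c=\lambda_c-b_c$, $z_c=\frac12\ev{\lambda U}$, and
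\begin{equation}
g_c(t)=z_c^{h/2},\qquad \beta(t)=\frac1{\pi h}\sqrt{\frac{2(h+1)\lambda_c}{d_c}},\qquad B(t)=\frac{h^3d_c^2}{64z_c}.
\end{equation}
We shall see that these functions are well defined and positive, and that they extend analytically to a complex neighbourhood of $[-1,0]$. We keep the same names for the extensions. At $t=0$ they equal $(\lambda_c/2)^h$, $\beta_0=\sqrt{h+1}/(\pi h)$ and $h^3/4$.

\begin{theorem}
\label{th.main}
There is $\epsilon>0$, depending only on $h$, such that the following holds for every $\theta\in(0,1)$. Put
\[
\cT_V=[-1-\epsilon,0]\cup\{t\in\mathbb C:\ \beta_0|t|\ln V\le\theta\},\qquad \Lambda=1-t\beta(t)\ln V .
\]
\emph{(i)} For each fixed $\gn\ge0$, uniformly for $t\in\cT_V$,
\begin{equation}
\label{eq.main}
Z_{\gn,V}(t)\sim\frac{2\beta B^{\gn-1}}{24^\gn\,\gn!}\;V^{3\gn-4}\,\Lambda^{\gn-2}\,g_c(t)^{-V}.
\end{equation}
\emph{(ii)} Uniformly for $t\in\cT_V$ and for $N>0$ such that $V^3|\Lambda|/N^2$ stays bounded,
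\begin{equation}
\label{eq.sum}
\sum_{\gn\ge0}N^{-2\gn}Z_{\gn,V}(t)=Z_{0,V}(t)\left[\exp\Big(\frac{BV^3\Lambda}{24N^2}\Big)+o(1)\right].
\end{equation}
\end{theorem}

For real $t\ge-1$ in $\cT_V$, the left side of (\ref{eq.sum}) is the total mass of a positive measure on lattices of all genera. If $BV^3\Lambda/(24N^2)$ converges, the theorem shows that the genus converges in law to a Poisson variable with this limit as its mean.

As an example take $h=1$ and $t=-1$. Then $U=(1-\sqrt{1-4\lambda})/2$, and elementary integrals give $d_c=\pi^2/16$ and $z_c=\pi^2/384$. So $g_c=\pi/(8\sqrt6)$, the value quoted in \cite{BCS}, and
\[
Z_{\gn,V}(-1)\sim\frac{64}{3\cdot256^\gn\,\gn!}\,V^{3\gn-4}(\ln V)^{\gn-2}\Big(\frac{8\sqrt6}\pi\Big)^V .
\]

The complex range in the theorem gives access to the coefficient $Z_{\gn,V,K}$ of $t^{K-1}$, which counts forests with $K$ components. Put
\begin{equation}
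\label{eq.kappa}
\kappa=-\frac{g_c'(0)}{g_c(0)}=\frac h{\pi\lambda_c}\int_{-1}^1\sqrt{\frac{1+u}{1-u}}\;T(\lambda_cu)\,\dd u>0 .
\end{equation}

\begin{corollary}
\label{cor.pansy}
Fix $\gn\ge0$ and $\theta\in(0,1)$. Uniformly for $1\le K\le\theta\kappa V/(\beta_0\ln V)$,
\[
\frac{Z_{\gn,V,K}}{Z_{\gn,V,1}}\sim\Big(1-\frac{\beta_0K\ln V}{\kappa V}\Big)^{\gn-2}\;[t^{K-1}]\Big(\frac{g_c(0)}{g_c(t)}\Big)^V .
\]
For $K=o(\sqrt V)$ the right side is equivalent to $(\kappa V)^{K-1}/(K-1)!$.
\end{corollary}

The pansy diagrams concern $\gn=0$ and fixed $K$. In that case we recover the power of $V$ and the slope found in \cite{CS}; for instance $2\kappa=3-16\sqrt2/(3\pi)$ when $h=1$. The amplitudes printed there for $K\ge5$ differ from ours by a factor linear in $K$.

For positive $t$ we need the intersection numbers $\ev{\tau_{j_1}\cdots\tau_{j_m}}_\gn$ of $\psi$-classes \cite{Wi,Ko}. They are positive when $\sum j_i=3\gn-3+m$, and zero otherwise. In particular $\ev{\tau_0^4\tau_{3\gn+2}}_\gn=1/(24^\gn\gn!)$.

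\begin{theorem}
\label{th.pos}
For every fixed $t>0$ there are $g_*(t),\sigma(t)>0$ such that, for each fixed $\gn\ge0$,
\[
tZ_{\gn,V}(t)\sim\frac{2^{-(5\gn+1)/2}\ev{\tau_0^4\tau_2^{3\gn+1}}_\gn}{(3\gn+1)!\;\Gamma\big(\frac{5\gn+3}2\big)}\;\sigma^{\gn-1}\,V^{(5\gn-7)/2}\,g_*^{-V}.
\]
\end{theorem}

This is the exponent of pure gravity \cite{BC}. In between the two regimes we find the following.

\begin{theorem}
\label{th.window}
There is a constant $s_0$, depending only on $h$, with the following property. Let $t=t_V>0$ be such that $1/(\beta_0t)-\ln(tV)-s_0\to s\in\mathbb R$. Then, for each fixed $\gn\ge0$,
\[
tZ_{\gn,V}(t)=\frac2V\,(t\beta BV^3)^{\gn-1}g_c(t)^{-V}\big(\Theta_\gn(s)+o(1)\big),
\]
where the function
\[
\Theta_\gn(s)=\sum_{r\ge1}\ \sum_{j_1,\dots,j_r\ge2}\frac{\ev{\tau_0^4\tau_{j_1}\cdots\tau_{j_r}}_\gn}{r!}\prod_i(j_i-2)!\int\frac{\dd\xi}{2\pi i}\,\frac{\xi^{-3\gn-1}e^{\xi(s+\ln\xi)}}{(s+1+\ln\xi)^{2\gn+1+r}}
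\]
does not depend on $h$. The contour goes from $e^{-3\pi i/4}\infty$ to $e^{3\pi i/4}\infty$, and crosses the real axis to the right of $e^{-s-1}$.
\end{theorem}

In section \ref{sec.prelim} we locate the dominant singularities for $t\le0$. Section \ref{sec.moments} describes the free energies in terms of moments, and section \ref{sec.local} gives the behaviour of the moments at the singularity. Theorem \ref{th.main}(i) and its corollary are proved in section \ref{sec.fixed}, and Theorem \ref{th.main}(ii) in section \ref{sec.resum}. Section \ref{sec.pos} deals with positive $t$. Throughout, $c$ and $C$ are positive constants which do not depend on $V$ or $\gn$. Constants implicit in $O(\cdot)$ may depend on a fixed genus.

\section{Preliminary results on the planar solution}
\label{sec.prelim}

Contracting the trees of a forest preserves the faces and the genus. A vertex of degree $hj+2$ can be expanded back into a tree in $A_j$ ways. Hence, as in \cite{CS,BMC},
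\[
F_\gn(z)=\sum_VtZ_{\gn,V}(t)\,z^{2-2\gn+hV/2}
\]
is the generating function of genus-$\gn$ maps with weight $z$ per face and $tA_j$ per vertex of degree $hj+2$. This is the formal one-matrix model whose potential has derivative $U$. Its planar solution is encoded by the series $S=O(z)$ and $R=z+O(z^2)$ which satisfy
\begin{equation}
\label{eq.RS}
S=t\,[X^0]\,T(X+S+R/X),\qquad R=z+t\,[X^{-1}]\,T(X+S+R/X).
\end{equation}
Put $y=\sqrt z$, $a=S+2\sqrt R$, $b=S-2\sqrt R$ and $d=a-b$. Then $a$ is a power series in $y$, and $b(y)=a(-y)$. For even $h$ we have $b=-a$. Equations (\ref{eq.RS}) become
\begin{equation}
\label{eq.ends}
\ev U=0,\qquad\ev{\lambda U}=2z .
\end{equation}
Following \cite{ACKM}, up to a sign, define the \emph{moments}
\[
M_j=\ev{\frac U{(\lambda-a)^j}},\qquad J_j=(-1)^{j-1}\ev{\frac U{(\lambda-b)^j}},\qquad j\ge1 .
\]
For even $h$, $J_j=M_j$. At $t=0$, $M_j=J_j=\delta_{j1}$. The Jacobian of (\ref{eq.ends}) with respect to $(a,b)$ is $-dM_1J_1/4$, and differentiation gives
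\begin{equation}
\label{eq.diff}
M_1\,\dd a=-J_1\,\dd b=\frac4d\,\dd z .
\end{equation}
Call a solution \emph{regular} if $a,b\in\cD$ and $dM_1J_1\ne0$. Near a regular solution, $a$ and $b$ are analytic in $(y,t)$. Finally, let $\nu=h$ for even $h$, and $\nu=2h$ for odd $h$.

The next lemma is a form of the positivity in $1+t$ found in \cite[Section 5]{BMC}. We give a direct proof.

\begin{lemma}
\label{lem.pos}
For $t\in[-1,0]$ we have $a(y)=2y-P(y)$, where $P$ has non-negative coefficients and contains only the powers $y^{hj+1}$, $j\ge1$.
\end{lemma}

\begin{proof}
Let $\sT=\sum_i\sT_iX^i=T(yX+S+R/(yX))$. By (\ref{eq.RS}), $S=t\sT_0$ and $R=y^2+ty\sT_{-1}$. The equation for $T$ then reads
\[
\sT=\Big(yX+\frac yX+(1+t)\Big(\sT_0+\frac{\sT_{-1}}X\Big)+\sum_{i\ne0,-1}\sT_iX^i\Big)^{h+1}.
\]
It determines $\sT$ order by order in $y$. It shows that each $\sT_i$ has non-negative coefficients and contains only the stated powers. Now $a=t\sT_0+2y\sqrt{1+t\sT_{-1}/y}$, and the series $1-\sqrt{1-u}$ has non-negative coefficients.
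\end{proof}

\begin{proposition}
\label{pr.global}
Let $t\in[-1,0]$. Then $b_c$ is well defined and $z_c>0$. With $y_c=\sqrt{z_c}$, the series $a$ converges for $|y|\le y_c$, and $(a,b)=(\lambda_c,b_c)$ at $y_c$. The solution is regular whenever $0<|y|\le y_c$ and $y^\nu\ne y_c^\nu$. Moreover $|J_1|\ge1/4$ for $0<y<y_c$.
\end{proposition}

\begin{proof}
Let $r$ be the supremum of the $y>0$ at which $P$ converges, $P'(y)<2$ and $a(y)<\lambda_c$. It is finite: either $P=0$, or $P'$ is unbounded. As $P'(r)\le2$, both $a$ and $a'$ are continuous on $|y|\le r$, and $|a'|\le4$. For $y\ne r$ in this disc,
\[
a(r)-a(y)=(r-y)\int_0^1\big(2-P'(r+u(y-r))\big)\,\dd u .
\]
Both factors have positive real part, because $|P'|<2$ in the open disc. Their product is not in $(-\infty,0]$, so $a(y)\notin[a(r),\infty)$. Also $a(\zeta y)=\zeta a(y)$ when $\zeta^h=1$. Since $a(r)\le\lambda_c$, it follows that $a(y)$ and $b(y)$ lie in $\cD$ unless $y^\nu=r^\nu$ and $a(r)=\lambda_c$.

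Equations (\ref{eq.ends}) and (\ref{eq.diff}) extend to all the other points of the closed disc, by analytic continuation and continuity. There they give $dM_1a'=-dJ_1b'=8y$. So these points are regular for $y\ne0$, and $|J_1|\ge1/4$ because $|d|\le8|y|$.

If $a(r)<\lambda_c$, then $a$ is analytic at $r$, with $a'(r)\ne0$. By Pringsheim's theorem $P$ converges beyond $r$, and this contradicts the definition of $r$. Hence $a(r)=\lambda_c$, and (\ref{eq.ends}) holds at $r$ by continuity.

For odd $h$, the function $U=(1+t)\lambda-t(\lambda+T)$ is strictly increasing on $(-\infty,\lambda_c]$. So $\ev U$ is strictly increasing in $b$, and $b(r)$ is its only zero. For both parities we conclude that $b(r)=b_c$ and $r^2=z_c$.
\end{proof}

\section{The genus expansion in terms of moments}
\label{sec.moments}

We recall the solution of the formal one-matrix model \cite[Chapter 3]{Ey}; see also \cite{ACKM,EO}. Each order in $z$ involves finitely many vertex weights, so it is immaterial that $U$ is not a polynomial. Put $\hat M_j=d^{j+1}M_j$ and $\hat J_j=d^{j+1}J_j$. In the two lowest genera
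\begin{equation}
\label{eq.low}
\partial_z^2F_0=\ln\frac{d^2}{16z},\qquad F_1=-\frac1{24}\ln\frac{\hat M_1\hat J_1}{(16z)^2}.
\end{equation}
The other genera are given by the topological recursion. We write it in the rational coordinate $v$, with $v^2=(\lambda-a)/(\lambda-b)$. The branch points are $v=0,\infty$, and the involution is $v\to-v$. The odd part of the planar resolvent, as a differential, is $-Q(v)\dd v$, where
\[
Q(v)=\sum_{j\ge1}\hat M_j\frac{v^{2j}}{(1-v^2)^{j+2}}\qquad\text{near }v=0 .
\]
Near $v=\infty$ the form $Q\,\dd v$ has the same expression in the coordinate $1/v$, with $\hat J_j$ in place of $\hat M_j$. We call this exchange the \emph{mirror}. Write $v^2/Q=\sum_{i\ge0}u_iv^{2i}$ near $0$.

The forms $f_{\gn,m}\,\dd v_1\cdots\dd v_m$, with $\chi=2\gn-2+m\ge1$, are defined as follows. For $\chi=1$ they are given by $\hat M_1^{-1}(v_1v_2v_3)^{-2}$ and $(u_0v_1^{-4}+u_1v_1^{-2})/8$, plus their mirrors. Then, for a set $I$ of $m$ variables,
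\begin{multline}
\label{eq.TR}
f_{\gn,m+1}(v_0,I)=\Res_{v=0,\infty}\frac{v\,\dd v}{2(v_0^2-v^2)Q(v)}\Big[f_{\gn-1,m+2}(v,v,I)\\
+\sum f_{\gn_1,|I_1|+1}(v,I_1)f_{\gn_2,|I_2|+1}(v,I_2)
+\sum_{v'\in I}\frac{2(v^2+v'^2)}{(v^2-v'^2)^2}f_{\gn,m}(v,I\setminus v')\Big].
\end{multline}
The middle sum is over $\gn_1+\gn_2=\gn$ and $I_1\sqcup I_2=I$, with $\chi\ge1$ in both factors. For $\gn\ge2$ let
\begin{equation}
\label{eq.dil}
\cF_\gn=\frac1{2\gn-2}\Res_{v=0,\infty}\Big(\int^vQ\Big)f_{\gn,1}(v)\,\dd v .
\end{equation}
The theorem we use is that $F_\gn$ equals $\cF_\gn$ minus its Gaussian value. The latter is obtained by setting $\hat M_1=\hat J_1=16z$ and all other moments to zero.

We also use the Witten--Kontsevich theorem. Put $I_j=-2^{1-j}(2j-1)!!\,M_j$ for $j\ge2$, and
\begin{equation}
\cP^{(m)}_\gn(M)=\sum_{r\ge0}\frac1{r!}\sum_{j_1,\dots,j_r\ge2}\ev{\tau_0^m\tau_{j_1}\cdots\tau_{j_r}}_\gn\frac{I_{j_1}\cdots I_{j_r}}{M_1^{2\gn-2+m+r}} .
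\end{equation}
If all contributions of $v=\infty$ are dropped, and $Q$ is replaced by $\sum_j\hat M_jv^{2j}$, then (\ref{eq.dil}) gives $(8/d)^{\gn-1}\cP^{(0)}_\gn(M)$. See \cite{Ko,IZ}, and \cite{EO}, \cite[Chapter 6]{Ey} for this formulation.

Now regard $\hat M_j,\hat J_j$ as indeterminates. A \emph{monomial} is an expression
\[
\hat M_1^{-p}\hat J_1^{-q}\prod_i\frac{\hat M_{j_i}}{\hat M_1}\prod_i\frac{\hat J_{j'_i}}{\hat J_1},\qquad p,q\ge0,\quad j_i,j'_i\ge2 .
\]
Put $w=\sum(j_i-1)$ and $w'=\sum(j'_i-1)$, and call $w+w'$ the \emph{weight}. The \emph{norm} of a linear combination of monomials is the sum of the absolute values of its coefficients.

\begin{proposition}
\label{pr.struct}
For $\gn\ge2$, $\cF_\gn$ is a linear combination of monomials with
\[
p+q=2\gn-2,\qquad w\le\tfrac32p,\qquad w'\le\tfrac32q .
\]
Its part of weight $3\gn-3$ is $(8/d)^{\gn-1}\big(\cP^{(0)}_\gn(M)+\cP^{(0)}_\gn(J)\big)$. Its norm is at most $C^\gn(2\gn)!$.
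\end{proposition}

The bound on the total weight and the description of the top part go back to \cite{ACKM}. The growth $(2\gn)!$, for a fixed regular spectral curve, is a theorem of Borot, Eynard and Giacchetto \cite{BEG}. Our curve degenerates, and so we need a bound on the coefficients, together with the two separate inequalities.

\begin{proof}
Call $v^{-2e-2}\dd v$ an $a$-leg of order $e\ge0$, and call its mirror a $b$-leg of order $e$. Either leg has the form $\pm v^{-2\bar e-2}\dd v$, with $\bar e=e$ or $\bar e=-e-1$ respectively. Each $u_i$ is a combination of monomials with $p=1$, $q=w'=0$ and $w\le i$. By expanding a geometric series, its norm is at most $C_0^i$, for an absolute constant $C_0\ge1$. The residue at $0$ in (\ref{eq.TR}) acts on products of legs through two operations.
\begin{itemize}
\item[(A)] Remove two legs of orders $e_1,e_2$, create an $a$-leg of order $e_0$, and multiply by $\pm u_i/2$, where $i+e_0=\bar e_1+\bar e_2+2$.
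\item[(B)] Remove a leg of order $e_1$, create $a$-legs of orders $e_0,e'$, and multiply by $\pm(2e'+1)u_i$, where $i+e_0+e'=\bar e_1+1$.
\end{itemize}
The residue at $\infty$ acts through their mirrors. So $f_{\gn,m}$ is a combination of products of $m$ legs and a monomial, with $p+q=\chi$. We claim that each term satisfies
\begin{equation}
\label{eq.ineq}
w+\sum_{a\text{-legs}}(e+\tfrac12)\le\tfrac32p,\qquad w'+\sum_{b\text{-legs}}(e+\tfrac12)\le\tfrac32q .
\end{equation}
This holds for $\chi=1$. Both (A) and (B) increase $p$ by one. The new legs and the factor $u_i$ add to the first left side at most $\frac32+\sum(\bar e+\frac12)$, where the sum is over the removed legs. For an $a$-leg, $\bar e+\frac12$ is exactly what its removal subtracts. For a $b$-leg it is negative. This proves (\ref{eq.ineq}).

The same argument identifies the terms with equality in both relations. They arise only when each leg is removed at its own branch point, and only the part of weight $i$ of $u_i$ is kept. By induction they involve a single branch point. They obey the recursion with $Q$ replaced by $\sum\hat M_jv^{2j}$, or its mirror.

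The residue at $0$ in (\ref{eq.dil}) removes an $a$-leg of order $e$, and multiplies by $[v^{2e}]Q/(2e+1)$. The latter is a combination of the $\hat M_j$ with $j\le e$, whose coefficients sum to at most $2^{e+1}$. Here $p\ge1$ by (\ref{eq.ineq}). The operation decreases $p$ by one and increases $w$ by at most $e-1$. The first two assertions follow.

It remains to bound the norm. For a product of legs in $f_{\gn,m}$ put $\Delta=3\gn-3+m-\sum e$. By (\ref{eq.ineq}), $\Delta\ge0$ and $\sum(2e+1)\le3\chi$. Let $\phi_\chi$ be the maximum, over all such products with a given $\chi$, of $(2C_0)^{-\Delta}$ times the norm of the coefficient.

In (A) and (B), the $\Delta$ of the output exceeds the total $\Delta$ of the input by an integer $i'\ge i$. So the factor $u_i$ costs at most $2^{-i'}$, which is summable in $i'$. Fix the output and $i'$. In the first term of (\ref{eq.TR}) there are at most $C\chi$ choices for the removed legs. In a product whose factors have parameters $\chi_1,\chi_2$ there are at most $C\min(\chi_1,\chi_2)$ choices. The number of such products is
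\[
\sum_{\gn_1}\binom m{\chi_1+1-2\gn_1}\le\binom{2\gn+m}{\chi_1+1}=\binom{\chi+1}{\chi_1+1}.
\]
In the last term of (\ref{eq.TR}) the factors $2e'+1$ add up to at most $3\chi$. Therefore
\[
\phi_\chi\le C\chi\,\phi_{\chi-1}+C\sum_{\substack{\chi_1+\chi_2=\chi-1\\ \chi_1,\chi_2\ge1}}\binom{\chi+1}{\chi_1+1}\min(\chi_1,\chi_2)\,\phi_{\chi_1}\phi_{\chi_2}.
\]
For $\tilde\phi_\chi=(\chi+1)^3\phi_\chi/(\chi+1)!$ this gives
$\tilde\phi_\chi\le C(\tilde\phi_{\chi-1}+\max\tilde\phi_{\chi_1}\tilde\phi_{\chi_2})$,
since $\sum j^{-2}<\infty$. By induction $\tilde\phi_\chi\le A^{2\chi-1}$ for a large constant $A$. Hence $\phi_{2\gn-1}\le C^\gn(2\gn)!$, and (\ref{eq.dil}) gives the bound on the norm.
\end{proof}

To treat all genera alike, we take four derivatives. Put $H_\gn=16z^{2\gn+2}\partial_z^4F_\gn$ and $\cP_\gn=\cP_\gn^{(4)}$. Then $H_\gn$ is a series in $y^\nu$, and at fixed genus
\begin{equation}
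\label{eq.coefH}
[y^n]H_\gn=n^4\big(1+O(1/n)\big)\,tZ_{\gn,V}(t).
\end{equation}

\begin{lemma}
\label{lem.H}
For every $\gn\ge0$,
\begin{equation}
\label{eq.H}
H_\gn=\Big(\frac{d^2}{64z}\Big)^{\gn-1}\Big(\frac{8z}d\Big)^{3\gn+1}\big(\cP_\gn(M)+\cP_\gn(J)\big)+z^{2\gn+2}E_\gn+\mathrm{const},
\end{equation}
where $E_\gn$ is a combination of monomials with $p+q=2\gn+2$ and weight at most $3\gn$.
\end{lemma}

\begin{proof}
By (\ref{eq.diff}), $\partial_z=4\hat M_1^{-1}d\,\partial_a-4\hat J_1^{-1}d\,\partial_b$. We have $d\,\partial_a\hat M_j=(j+1)\hat M_j+(j+\frac12)\hat M_{j+1}$. By partial fractions, $d\,\partial_b\hat M_j$ is a linear combination of $\hat M_1,\dots,\hat M_j$ and $\hat J_1$. Thus $\partial_z$ raises $p+q$ by one, and raises the weight by at most one.

The part that raises the weight is $(4/d)D$ plus its mirror, where $D$ is the derivation with $DM_1=-I_2/M_1$ and $DI_j=I_{j+1}/M_1$. The string and dilaton equations \cite{Wi} give $D\cP^{(m)}_\gn=\cP^{(m+1)}_\gn$. So the top part of $\partial_z^4F_\gn$ is $(4/d)^4(8/d)^{\gn-1}(\cP_\gn(M)+\cP_\gn(J))$ for $\gn\ge2$.

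For $\gn=0,1$ we start from (\ref{eq.low}). It gives $\partial_z^3F_0=8/\hat M_1+8/\hat J_1-1/z$, and shows that the top part of $\partial_zF_1$ is $(4/d)I_2/(24M_1^2)$ plus its mirror. These agree with $\cP^{(3)}_0=1/M_1$ and $\cP_1^{(1)}=I_2/(24M_1^2)$, and the same conclusion follows.
\end{proof}

\section{Non-analytic behaviour at the edge of the spectrum}
\label{sec.local}

Fix $t_0\in[-1,0]$ and $\omega\in(\pi/2,\pi)$, and let $t$ vary in a small complex disc around $t_0$. We use $x=\lambda_c-a$ as a coordinate, in the sector $0<|x|\le\delta$, $|\arg x|\le\omega$. Put $L=\ln(1/|x|)$. For even $h$ we set $b=-a$, which solves $\ev U=0$. For odd $h$, $b$ is for the moment a free variable near $b_c(t_0)$.

Expanding $X-X^{h+1}$ at its critical point gives
\[
\rho(u):=\mathrm{Im}\,T(\lambda_c+u+i0)=\frac1h\sqrt{2(h+1)\lambda_cu}\;\big(1+O(u)\big).
\]
Push the contour in (\ref{eq.bracket}) onto the boundary of a large slit disc. For a polynomial $\varphi$ and a fixed small $\delta_0$, the part near $\lambda_c$ contributes to $\ev{\varphi T/(\lambda-a)^j}$ the term
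\begin{equation}
\label{eq.cut}
\frac1\pi\int_0^{\delta_0}\frac{\varphi(\lambda_c+u)\rho(u)\,\dd u}{(u+x)^{j+1/2}(\lambda_c+u-b)^{1/2}} .
\end{equation}
For even $h$ there is a similar term from $-\lambda_c$, in which $u+x$ has exponent $1/2$. The rest of the contour gives a function analytic at $x=0$. In the sector $|u+x|\ge c(u+|x|)$. So the integrals with exponent $1/2$ differ from their values at $x=0$ by $O(|x|L)$.

For odd $h$ we can now solve $\ev U=0$ for $b$. Indeed $\partial_b\ev U=J_1/2$ is continuous up to $x=0$, and does not vanish there by Proposition \ref{pr.global}. We then define $z$ by (\ref{eq.ends}). For both parities, $b$ and $z$ are analytic in $t$, and in $x$ inside the sector. They differ by $O(|x|L)$ from their values at $x=0$. These values are the analytic extensions of $b_c(t)$ and $z_c(t)$ announced in section \ref{sec.model}.

Next, for $j\ge2$,
\[
\int_0^{\delta_0}\!\frac{\sqrt u\,\dd u}{(u+x)^{3/2}}=-\ln x+\mathrm{const}+O(x),\qquad
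\int_0^\infty\!\frac{\sqrt u\,\dd u}{(u+x)^{j+1/2}}=\frac{2^{j-1}(j-2)!}{(2j-1)!!\;x^{j-1}} .
\]
Thus there is an analytic function $\mu(t)$, real for real $t$, such that
\begin{align}
M_1&=1-t\mu+t\beta\ln x+O(|t||x|^{1/2}),\label{eq.M1}\\
I_j&=t\beta\,(j-2)!\,x^{1-j}\big(1+O(|x|^{1/2})\big)\qquad\text{for fixed }j\ge2.\label{eq.Ij}
\end{align}
The same integrals give bounds which are uniform in $j$:
\begin{equation}
\label{eq.bounds}
|M_j|\le C^j|t||x|^{1-j}\quad(j\ge2),\qquad |J_j-\delta_{j1}|\le C^j|t|\quad(j\ge1,\ h\text{ odd}).
\end{equation}
For odd $h$ we also have $|J_1|\ge c$. Equations (\ref{eq.ends}) give $d^2=16z+O(t)$, whence
\begin{equation}
\label{eq.gauss}
|\hat M_1-16z|+|\hat J_1-16z|\le C|t|L .
\end{equation}

Put $\ell=\ln(y_c(t)/y)$, $\alpha=d_c/(8z_c)$ and $\Lambda_x=1-t\beta L$. By (\ref{eq.diff}),
\begin{equation}
\label{eq.dl}
\frac{\dd\ell}{\dd x}=\frac{dM_1}{8z}=\alpha M_1\big(1+O(|x|^{1/2})\big).
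\end{equation}
Integrating along the segment from $0$ to $x$, we get
\begin{equation}
\label{eq.l}
\ell=\alpha x\,(1-t\mu-t\beta+t\beta\ln x)+O\big(|x|^{3/2}(|\Lambda_x|+|t|)\big).
\end{equation}
In particular, wherever $|t|L\le C|\Lambda_x|$, as is the case for real $t\le0$,
\begin{equation}
\label{eq.simple}
\frac{M_1}{\Lambda_x},\qquad\frac1{\alpha\Lambda_x}\frac{\dd\ell}{\dd x},\qquad\frac\ell{\alpha x\Lambda_x}\qquad\text{are all }1+O(1/L).
\end{equation}

We can now reduce Cauchy's formula to an integral in the sector. Let $\mathcal C$ be the arc $x=\delta e^{i\phi}$, with $\phi$ increasing from $-\omega$ to $\omega$.

\begin{proposition}
\label{pr.local}
For every small enough $\delta$ there are $\eta>0$ and a complex neighbourhood of $t_0$, both independent of $\gn$, in which the following holds. Let $W=H_\gn$, or $W=z^{2\gn-2}F_\gn$ with $\gn\ge2$. Then
\begin{equation}
\label{eq.local}
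[y^n]W=g_c(t)^{-V}\Big(\frac\nu{2\pi i}\int_{\mathcal C}We^{n\ell}\,\dd\ell+O(|t|e^{-\eta n})\Big).
\end{equation}
In the second case the implicit constant is at most $C^\gn(2\gn)!$.
\end{proposition}

\begin{proof}
Take first $t=t_0$. By (\ref{eq.simple}), $\mathrm{Re}\,\ell$ vanishes exactly twice on $\mathcal C$, transversally, near $\phi=\pm\pi/2$. Between these two points $|y|<y_c$. There the local solution coincides with the one of Proposition \ref{pr.global}, since they agree for small $x>0$.

Extend this part of $\mathcal C$ slightly at both ends, to an arc $\mathcal C'$ whose image ends on a circle $|y|=r_1>y_c$. Join the $\nu$ rotated copies of this image by arcs of that circle. If $r_1$ is close enough to $y_c$, Proposition \ref{pr.global} shows that the resulting closed contour can be deformed into a small circle around $0$, through a compact set of regular points.

By the implicit function theorem these points remain regular for $t$ near $t_0$, and the local and global solutions still agree along $\mathcal C'$. Near $y=0$ the same theorem applies to (\ref{eq.RS}). So we may use the image of $\mathcal C'$ at parameter $t$, joined to the circular arcs by short segments. As $W$ is a series in $y^\nu$ and $\nu$ divides $n$, the $\nu$ copies contribute equally. Since $y_c^n=g_c^V$, they give the integral in (\ref{eq.local}), restricted to $\mathcal C'$.

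On the other parts of the closed contour, and on $\mathcal C\setminus\mathcal C'$, we have $|y|\ge e^\eta|y_c(t)|$ for some $\eta>0$ and all $t$ near $t_0$. There $|\hat M_1|,|\hat J_1|\ge c$ and $|\hat M_j|,|\hat J_j|\le C^j$. So $W$ is bounded, and in the second case the bound is $C^\gn(2\gn)!$ by Proposition \ref{pr.struct}. The factor $|t|$ matters only if $t_0=0$. It then follows from Schwarz's lemma, because $W$ vanishes at $t=0$.
\end{proof}

\section{Large-volume limit: fixed genus}
\label{sec.fixed}

We prove Theorem \ref{th.main}(i). By compactness, it suffices to consider $t\in\cT_V$ in the neighbourhood of a single $t_0$ given by Proposition \ref{pr.local}. The neighbourhood of $t_0=-1$ determines $\epsilon$. Put
\[
x_V=\frac1{n|\alpha\Lambda|},\qquad x=x_V\xi .
\]
Since $c\le|\Lambda|\le C\ln V$, we have $\ln(1/x_V)=\ln V+O(\ln\ln V)$. Let $V$ be large and $x_V\le|x|\le\delta$. Either $t\le0$ and $\Lambda_x=1+|t|\beta L$, or $|\Lambda_x-1|\le(1+\theta)/2$. In both cases
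\begin{equation}
\label{eq.Lx}
|\Lambda_x|\ge c,\qquad|t|L\le C|\Lambda_x|,\qquad|\arg(\alpha\Lambda_x)|\le\omega_0<\frac\pi2 ,
\end{equation}
where $\omega_0$ depends only on $\theta$, and can be taken to be $0$ if $t_0\ne0$. From $\Lambda_x=\Lambda_{x_V}+t\beta\ln|\xi|$ we also get
\begin{equation}
\label{eq.ratio}
c|\xi|^{-1/4}\le|\Lambda_x/\Lambda|\le C,\qquad\text{and }\ \Lambda_x/\Lambda\to1\ \text{ for bounded }\xi .
\end{equation}

We choose $\omega=3\pi/4+\omega_0/2$, and then $\delta$ small. By (\ref{eq.simple}), $M_1J_1\ne0$ in the part $|x|\ge x_V$ of the sector. So we can deform $\mathcal C$ into the arc $|\xi|=1$ and two segments of the rays $\arg\xi=\pm\omega$. On these rays (\ref{eq.simple}), (\ref{eq.Lx}) and (\ref{eq.ratio}) give
\begin{equation}
\label{eq.decay}
|e^{n\ell}|\le\exp(-c|\xi|^{3/4}).
\end{equation}

Now insert the estimates of section \ref{sec.local} into (\ref{eq.H}). The terms of $\cP_\gn(M)$ with $r$ factors $I_j$ have order $t^rx^{-3\gn-1}\Lambda_x^{-2\gn-2-r}$. As $t/\Lambda_x=O(1/L)$, the term $r=1$ dominates. For even $h$, $\cP_\gn(J)=\cP_\gn(M)$. For odd $h$, $\cP_\gn(J)=O(t)$.

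The monomials of positive weight in $E_\gn$ are $O(|t||x|^{-3\gn})$ by (\ref{eq.bounds}). The terms of weight zero, together with the constant, vanish when $\hat M_1=\hat J_1=16z$, because $H_\gn=0$ at $t=0$. By (\ref{eq.gauss}) they are $O(|t|L)$. Altogether,
\[
\nu\,\frac{H_\gn}t=2h\Big(\frac B{h^3}\Big)^{\gn-1}\frac{\beta\,(3\gn)!}{24^\gn\gn!}\,(\alpha x)^{-3\gn-1}\Lambda_x^{-2\gn-3}\big(1+O(1/L)\big).
\]
Put $\tilde\xi=n\alpha\Lambda x$, which is a rotation of $\xi$. For bounded $\xi$ we have $n\ell=\tilde\xi+o(1)$ and $n\,\dd\ell=(1+o(1))\dd\tilde\xi$. By (\ref{eq.ratio}) and (\ref{eq.decay}), dominated convergence applies uniformly in $t$. Since $\frac1{2\pi i}\int\tilde\xi^{-3\gn-1}e^{\tilde\xi}\dd\tilde\xi=1/(3\gn)!$, formula (\ref{eq.local}) gives
\[
[y^n]\frac{H_\gn}t\sim2h\Big(\frac B{h^3}\Big)^{\gn-1}\frac\beta{24^\gn\gn!}\,n^{3\gn}\Lambda^{\gn-2}g_c(t)^{-V}.
\]
With (\ref{eq.coefH}) and $n=hV$, this is (\ref{eq.main}). The value $t=0$ is included by continuity. \hfill$\square$

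\begin{proof}[Proof of Corollary \ref{cor.pansy}]
Equations (\ref{eq.ends}) read $S=t\ev T$ and $R=z+\frac t2\ev{(\lambda-S)T}$. Expanding $S+2\sqrt R=\lambda_c$ to first order in $t$ gives $\kappa=h\ev{(\lambda_c+\lambda)T}/\lambda_c^2$, with endpoints $\pm\lambda_c$. This is (\ref{eq.kappa}). It is positive because $T$ has non-negative coefficients.

Let $K\ge2$ and $\psi(t)=\ln(g_c(0)/g_c(t))$. Let $t_1$ be the small positive solution of $Vt_1\psi'(t_1)=K-1$, so that $t_1\sim(K-1)/(\kappa V)$. Theorem \ref{th.main}(i), with a slightly larger $\theta$, applies on the circle $t=t_1e^{i\phi}$, $|\phi|\le\pi$. On this circle
\[
V\big(\psi(t)-\psi(t_1)\big)-i(K-1)\phi=(K-1)\big(e^{i\phi}-1-i\phi+O(t_1\phi^2)\big).
\]
The exponential of this expression has modulus at most $e^{-cK\phi^2}$. Its average over $\phi$ is
\[
e^{1-K}\frac{(K-1)^{K-1}}{(K-1)!}+O(t_1K^{-1/2}),
\]
which has exact order $K^{-1/2}$. So a uniform relative error $o(1)$ on the circle gives a relative error $o(1)$ in Cauchy's formula.

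Replacing $\Lambda^{\gn-2}$ by its value at $t_1$ changes it by $O(|\phi|t_1\ln V)$. The resulting relative error is $O(K^{-1/2}t_1\ln V)=o(1)$. This proves the first claim. If $K=o(\sqrt V)$, then $V\psi(t)=\kappa Vt+o(1)$ on the circle, which proves the second.
\end{proof}

\section{Resummation of the genus expansion}
\label{sec.resum}

By (\ref{eq.main}), $Z_{\gn,V}/Z_{0,V}\sim(BV^3\Lambda/24)^\gn/\gn!$ for each fixed $\gn$. So Theorem \ref{th.main}(ii) follows by dominated convergence from the next bound.

\begin{proposition}
For large $V$, all $t\in\cT_V$ and all $\gn\ge2$,
\begin{equation}
\label{eq.dom}
|Z_{\gn,V}(t)|\le\frac{|g_c(t)|^{-V}}{V^4|\Lambda|^2}\,\frac{(CV^3|\Lambda|)^\gn}{\sqrt{\gn!}} .
\end{equation}
\end{proposition}

\begin{proof}
We keep the setting of section \ref{sec.fixed}. We first show that, for $x_V\le|x|\le\delta$,
\begin{equation}
\label{eq.Fbound}
|z^{2\gn-2}F_\gn|\le C^\gn(2\gn)!\,\frac{|t|}{|\Lambda_x|}\big(|x|^3|\Lambda_x|^2\big)^{1-\gn}.
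\end{equation}
Consider a monomial of $\cF_\gn$. By (\ref{eq.bounds}), $|\hat M_j/\hat M_1|\le C^j|x|^{1-j}|t/\Lambda_x|$, and $|t/\Lambda_x|\le C$. Since $w\le3p/2$, the part of the monomial that contains the $\hat M_j$ is at most $C^\gn(|x|^{3/2}|\Lambda_x|)^{-p}$. There is an extra factor $|t/\Lambda_x|$ if $w\ge1$. For even $h$ the mirror bound holds for the part that contains the $\hat J_j$. For odd $h$ that part is at most $C^\gn$, with an extra factor $|t|$ if $w'\ge1$.

We have $p+q=2\gn-2$ and $|x|^{3/2}|\Lambda_x|\le C$. With the norm bound of Proposition \ref{pr.struct}, this gives (\ref{eq.Fbound}) for the monomials with $w\ge1$, and, if $h$ is even, for those with $w'\ge1$. The remaining monomials, minus the Gaussian value, contribute at most $C^\gn(2\gn)!\,|t|L$ by (\ref{eq.gauss}). This also satisfies (\ref{eq.Fbound}), because $\gn\ge2$ and $L|x\Lambda_x|^3\le C$.

We may assume $\gn\le n$, since otherwise $Z_{\gn,V}=0$. Then $(2\gn)!\le(CV^3)^\gn/\gn!$. So the error term in (\ref{eq.local}), for $W=z^{2\gn-2}F_\gn$, satisfies (\ref{eq.dom}) after division by $t$. If $\gn x_V>\delta$, then $n\le C\gn$. In this case the integral over $\mathcal C$ is at most $|t|C^\gn(2\gn)!$, and $V^4|\Lambda|^2\le C^\gn$, so (\ref{eq.dom}) holds.

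If $\gn x_V\le\delta$, deform $\mathcal C$ into the arc $|\xi|=\gn$ and two segments of the rays. On this contour (\ref{eq.simple}) and (\ref{eq.ratio}) give
\[
|x|^3|\Lambda_x|^2\ge\frac{c\,\gn^{5/2}}{V^3|\Lambda|},\qquad\frac{|\dd\ell|}{|\Lambda_x|}\le\frac{C\,|\dd\xi|}{V|\Lambda|}.
\]
Moreover $\int|e^{n\ell}||\dd\xi|\le C^\gn$, by (\ref{eq.decay}) on the rays and by $|n\ell|\le C\gn$ on the arc. By (\ref{eq.Fbound}) the integral is at most
\[
|t|\,C^\gn(2\gn)!\,\gn^{-5(\gn-1)/2}\,V^{3\gn-4}|\Lambda|^{\gn-2}.
\]
Finally $(2\gn)!\,\gn^{-5(\gn-1)/2}\le C^\gn/\sqrt{\gn!}$.
\end{proof}

\section{Large-volume limit: positive fugacity}
\label{sec.pos}

For $t>0$ the moment $M_1$ vanishes before $a$ reaches $\lambda_c$. When $t$ is small enough, this zero is visible in the expansion of section \ref{sec.local}.

\begin{proof}[Proof of Theorem \ref{th.window}]
We use Proposition \ref{pr.local} with $t_0=0$ and $\omega=3\pi/4$. The hypothesis implies $t\sim1/(\beta_0\ln V)$. Put
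\[
x=\frac\xi{n\alpha\beta t},\qquad s_V=\frac{1-t\mu}{t\beta}-1-\ln(n\alpha\beta t).
\]
As $\alpha,\beta,\mu$ are analytic at $t=0$, we have $s_V=1/(\beta_0t)-\ln(tV)-s_0+O(t)$ for some constant $s_0$. With this choice of $s_0$, $s_V\to s$. Equations (\ref{eq.M1}) and (\ref{eq.l}) become
\begin{align*}
M_1&=t\beta\big(s_V+1+\ln\xi+O(|x|^{1/2})\big),\\
n\ell&=\xi(s_V+\ln\xi)+O\big(|x|^{1/2}|\xi|(1+|\ln\xi|)\big).
\end{align*}
Take $\xi_1$ large and fixed, and $\delta$ small. Then $|M_1|\ge ct$ in the part $|\xi|\ge\xi_1$ of the sector, and $\mathrm{Re}(n\ell)\le-c|\xi|$ on its two rays. Deform $\mathcal C$ into the arc $|\xi|=\xi_1$ and segments of these rays.

By (\ref{eq.Ij}), all the terms of $\cP_\gn(M)$ now have the same order $t^{-2\gn-2}x^{-3\gn-1}$. The term with indices $j_1,\dots,j_r$ carries the factor $\prod_i(j_i-2)!\,(s_V+1+\ln\xi)^{-2\gn-2-r}$. For even $h$, $\cP_\gn(J)=\cP_\gn(M)$. Everything else in (\ref{eq.H}) is $O(t^{-2\gn-2}|x|^{-3\gn})$. By (\ref{eq.dl}), $n\,\dd\ell/\dd\xi\to s+1+\ln\xi$. Dominated convergence gives
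\[
[y^n]H_\gn=2h\Big(\frac{t\beta B}{h^3}\Big)^{\gn-1}n^{3\gn}g_c(t)^{-V}\big(\Theta_\gn(s)+o(1)\big),
\]
and (\ref{eq.coefH}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.pos}]
For $t>0$ the series $R$ and $S$ have non-negative coefficients, and $R$ contains both $z$ and $z^{1+\nu/2}$. Put $\gamma=\sqrt R$. Since $M_1=2\partial_a\ev U$ and $J_1=2\partial_b\ev U$, we have $M_1=1-t\,\Psi(S,\gamma)$ and $J_1=1-t\,\Psi(S,-\gamma)$, where
\[
\Psi(S,\gamma)=\frac1\pi\int_0^\pi T'(S+2\gamma\cos\phi)(1+\cos\phi)\,\dd\phi .
\]
This power series converges for $|S|+2|\gamma|<\lambda_c$. Its coefficients are non-negative, and that of $\gamma^h$ is positive.

Let $y_*$ be the supremum of the $y>0$ at which $R$ and $S$ converge, $a<\lambda_c$ and $M_1>0$. It is finite, as $a\ge2y$, and both series converge at $y_*$. If $a(y_*)=\lambda_c$, then (\ref{eq.cut}) gives $M_1\to-\infty$, which is impossible. If $M_1(y_*)>0$, then $y_*$ is regular, because $J_1\ge M_1$. Pringsheim's theorem then contradicts the definition of $y_*$. So $a_*=a(y_*)<\lambda_c$ and $M_1(y_*)=0$.

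For $0<|y|\le y_*$ we have $|S|+2|\gamma|\le a_*$. Also $R\ne0$, since (\ref{eq.RS}) expresses $z$ as a multiple of $R$. If $M_1J_1=0$, the triangle inequality for $\Psi$ forces $|R(y^2)|=R(y_*^2)$, and hence $y^\nu=y_*^\nu$. All other points are regular.

Near $y_*$ use the coordinate $x=a_*-a$. For odd $h$, $J_1(y_*)>0$ because $\Psi$ contains an odd power of $\gamma$. So $b$ is analytic in $x$, and $\dd b/\dd a=0$ at $x=0$ by (\ref{eq.diff}). For even $h$, $b=-a$ and $\partial_bM_1=(M_1-J_1)/(2d)=0$. In both cases $M_1\sim I_2x$, where
\[
I_2=\frac t{2\pi}\int_0^\pi T''(S+2\gamma\cos\phi)(1+\cos\phi)^2\,\dd\phi>0 .
\]
Put $\alpha_*=d/(8z)$ and $B_*=h^3d^2/(64z)$, evaluated at $y_*$. By (\ref{eq.diff}), $\ell=\ln(y_*/y)\sim\alpha_*I_2x^2/2$. So $x$ is analytic in $\sqrt\ell$, and $M_1\sim(2I_2\ell/\alpha_*)^{1/2}$.

A monomial in (\ref{eq.H}) has a pole in $x$ of order at most $2\gn+2+r$, where $r\le3\gn+1$ is the number of its ratio factors. The order $5\gn+3$ is reached only by the term
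\[
\frac{\ev{\tau_0^4\tau_2^{3\gn+1}}_\gn}{(3\gn+1)!}\,\frac{I_2^{3\gn+1}}{M_1^{5\gn+3}}
\]
of $\cP_\gn(M)$ and, for even $h$, by its mirror. We apply the transfer theorem \cite{FO} at the $\nu$ singular points. At each of them it turns $\ell^{-(5\gn+3)/2}$ into $y_*^{-n}n^{(5\gn+1)/2}/\Gamma(\frac{5\gn+3}2)$. With (\ref{eq.coefH}), this gives the theorem, with $g_*=y_*^h$ and $\sigma=B_*\sqrt{I_2/(h\alpha_*)}$.
\end{proof}

\section{Conclusions and perspectives}

For $-1\le t<0$ each handle contributes a factor of order $V^3\ln V$, against $V^3$ for spanning trees and $V^{5/2}$ for $t>0$. The factor $(\ln V)^{-2}$ found in \cite{BMC} is thus the first member of a family whose exponent is linear in the genus. In the double scaling limit, the whole expansion at $-1\le t\le0$ reduces to an exponential.

Theorem \ref{th.main} also shows that this phase extends strictly below $t=-1$, as predicted in \cite{BCS}. Our argument gives no value for $\epsilon$, and does not locate the endpoint $t_*$. The asymptotics of a single term $Z_{\gn,V}$, with $\gn$ growing together with $V$, remains open as well; there we have only the upper bound (\ref{eq.dom}).

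\end{document}
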